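\documentclass[a4paper, journal, onecolumn]{IEEEtran}

\usepackage{bm}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\def \R {\mathbb{R}}
\def \P {\mathbb{P}}
\def \E {\mathbb{E}}
\newcommand{\mPsi}{\bm{\Psi}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vsig}{\bm{\sigma}}
\newcommand{\Ds}{\mathcal{D}_s}
\newcommand{\Dc}{\mathcal{D}_c}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
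\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Strong Phase Transition of Gaussian Corrupted Sensing for Highly Undersampled Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{ZLL2017}, the phase transition of corrupted sensing was located for one signal and one corruption, both fixed before the Gaussian matrix is drawn. Here we locate the strong phase transition, in which a single $m \times n$ Gaussian matrix must recover every $k$-sparse signal under every admissible corruption. The signal is regularized by the $\ell_1$ norm, while the set of corruptions and their regularizer are arbitrary. Our success and failure bounds match when $n/m \to \infty$ and $\log(n/m) \sim \log(n/k)$. In this regime the transition of the constrained programs occurs where the $\sqrt{2H}$-neighborhood of the corruption cone has Gaussian measure $e^{-H}$, with $H = k\log(n/k)$. A similar criterion holds for the penalized program. For the constrained $\ell_1$ programs with a fixed fraction of adversarial outliers, we reduce the sharp constant to an optimization over three scalars. The main tool is a dimension-free, large-deviation form of Gordon's escape theorem for two arbitrary sets.
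\end{abstract}

\section{Introduction}

In corrupted sensing one observes
\begin{equation} \label{model}
\vy = \mPsi \vx^{\star} + \vv^{\star}
\end{equation}
and wishes to separate a structured signal $\vx^{\star} \in \R^n$ from a structured corruption $\vv^{\star} \in \R^m$. Throughout, the known matrix $\mPsi \in \R^{m \times n}$ has independent standard Gaussian entries. The model arises in face recognition \cite{WM2010}, error correction and data privacy \cite{DMT2007}, and robust regression \cite{KP2019}.

Given regularizers $f$ and $g$ for the two components, the usual estimators are the constrained programs
\begin{align}
&\min f(\vx), \quad \text{s.t. } \vy = \mPsi \vx + \vv, \quad g(\vv) \le g(\vv^{\star}), \label{P1}\\
&\min g(\vv), \quad \text{s.t. } \vy = \mPsi \vx + \vv, \quad f(\vx) \le f(\vx^{\star}), \label{P2}
\end{align}
and the penalized program
\begin{equation} \label{P3}
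\min f(\vx) + \lambda g(\vv), \quad \text{s.t. } \vy = \mPsi \vx + \vv .
\end{equation}

For convex $f$ and $g$, Foygel and Mackey \cite{FM2014} gave a success condition for (\ref{P1}) and (\ref{P2}), and Zhang, Liu and Lei \cite{ZLL2017} proved the matching failure condition. The transition lies at
\begin{equation} \label{additive}
m \approx \omega^2(\Ds \cap S^{n-1}) + \omega^2(\Dc \cap S^{m-1}),
\end{equation}
where $\Ds$ and $\Dc$ are the two tangent cones and $\omega$ is the Gaussian width. This parallels the theory of \cite{ALMT2014}. Later work treated the penalized program \cite{SCL2021} and general Gaussian images of convex cones \cite{HR2022}. All of these transitions concern a pair $(\vx^{\star}, \vv^{\star})$ that is independent of $\mPsi$.

That assumption fails when the data are chosen by someone who knows $\mPsi$. One then needs a \emph{uniform} guarantee, valid for all signals and corruptions at once. For $k$-sparse signals and sparse corruptions, such guarantees are known up to unspecified constants \cite{LDB2009, Li2013}. Dwork, McSherry and Talwar \cite{DMT2007} found the largest outlier fraction, $\eta_0 \approx 0.239$, that $\ell_1$ decoding tolerates when measurements are abundant. Karmalkar and Price \cite{KP2019} showed that any fixed fraction below $\eta_0$ can be handled with $O(k\log(n/k))$ measurements. Explicit sufficient conditions were obtained by Donoho and Tanner \cite{DT2009} without corruption, and by McCoy and Tropp \cite{MT2014} for randomly rotated demixing. We know of no earlier result that gives the sharp constant for sparse signals under a positive fraction of adversarial outliers. The obstacle is that both cones become non-convex. The polarity argument of \cite{ZLL2017} is then unavailable, and Gordon's inequality can lose a constant factor.

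This paper determines the uniform, or strong, transition for $f = \|\cdot\|_1$ and an arbitrary corruption model, in the regime $n/m \to \infty$, $\log(n/m) \sim \log(n/k)$. The regime includes $m \asymp k\log(n/k)$ with $k/n \to 0$. The answer depends on the Gaussian measure of a neighborhood of the corruption cone, and it cannot be expressed through Gaussian widths as in (\ref{additive}). The success half rests on an inequality for two arbitrary sets, which applies to any signal structure.

\section{Preliminaries}

This section fixes the notation and defines the objects in our results.

We write $\|\cdot\|$ for the Euclidean norm, $\gamma_m$ for the standard Gaussian measure on $\R^m$, and $\vg \in \R^m$, $\vh \in \R^n$ for standard Gaussian vectors. Logarithms are natural. The Gaussian width of $T \subset \R^n$ and the tube of radius $r$ around $K \subset \R^m$ are
$$
\omega(T) = \E \sup_{\va \in T} \langle \vh, \va \rangle, \qquad K_r = \{ \vy \in \R^m : \dist(\vy, K) \le r \}.
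$$

From now on $f = \|\cdot\|_1$. Let $\cV \subset \R^m$ be any nonempty set of admissible corruptions, let $g : \R^m \to \R$ be any function, and let $\lambda > 0$. All three are deterministic. A program achieves \emph{uniform recovery} if $(\vx^{\star}, \vv^{\star})$ is its unique solution for every $\vx^{\star}$ with at most $k$ nonzero entries and every $\vv^{\star} \in \cV$. Since $\cV$ and $g$ are arbitrary, ``with probability at least $p$'' means ``on a measurable event of probability at least $p$''.

The \emph{corruption cone} is the union of the tangent cones of $g$ over $\cV$:
$$
\cK = \big\{ \vb \in \R^m : g(\vv + t\vb) \le g(\vv) \text{ for some } \vv \in \cV,\ t > 0 \big\}.
$$
To treat the three programs together, we define a cone $\hK \subset \R^m \times \R$ by
$$
\hK =
\begin{cases}
\cK \times \{0\} & \text{for (\ref{P1}) and (\ref{P2})},\\
\big\{ t\big(\vu - \vv,\ \lambda g(\vv) - \lambda g(\vu)\big) : t > 0,\ \vu \in \R^m,\ \vv \in \cV \big\} & \text{for (\ref{P3})}.
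\end{cases}
$$
A point $(\vb, \tau) \in \hK$ records that changing the corruption by $\vb$ can pay for an increase $\tau$ in the $\ell_1$ norm of the signal. For real $k, L > 0$, put
\begin{equation} \label{defA}
A(k, L) = \big\{ \vy : \|\vy - \vb\| < \sqrt{2L}\,(\sqrt{k} + \tau) \text{ for some } (\vb, \tau) \in \hK \big\},
\qquad
\cN(k, L) = e^{kL}\, \gamma_m\big(A(k, L)\big).
\end{equation}
The set $A(k,L)$ is open, and $\cN$ is nondecreasing in both arguments.

\section{Main Results}

We first state the phase transition, and then the inequality behind it.

\begin{theorem}[Strong phase transition] \label{th:main}
For every $\eps \in (0,1)$ there are $C, c > 0$, depending only on $\eps$, with the following property. Let $1 \le k \le m$ and $n \ge Cm$. Consider any of the programs (\ref{P1}), (\ref{P2}), (\ref{P3}) with $f = \|\cdot\|_1$ and arbitrary $\cV$, $g$, $\lambda$.
\begin{enumerate}
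\item[(a)] If $\cN\big((1+\eps)k,\ (1+\eps)\log(n/k)\big) \le 1$, then uniform recovery holds with probability at least $1 - e^{-ck\log(n/k)}$.
\item[(b)] If $\cN\big((1-\eps)k,\ (1-\eps)\log(n/m)\big) \ge 1$, then uniform recovery fails with probability at least $1 - e^{-ck\log(n/m)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

When $n/m \to \infty$ and $\log(n/m) \sim \log(n/k)$, the transition therefore occurs at $\cN(k, \log(n/k)) = 1$, up to factors $1 + o(1)$ in the two arguments. The quantity $\cN$ has a simple interpretation. With $L = \log(n/k)$, the images of the $k$-sparse unit vectors behave like $e^{kL}$ independent Gaussian points. The remaining coordinates can move each point a distance $\sqrt{2L}$ per unit of $\ell_1$ norm. Then $\cN$ is the expected number of points that can be moved onto a harmful corruption.

For the constrained programs, $\cN$ depends only on the product $kL$. Define
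\begin{equation} \label{defH}
\cH(\cK) = \inf \Big\{ u > 0 : \P\big\{ \dist(\vg, \cK) < \sqrt{2u} \big\} \ge e^{-u} \Big\}.
\end{equation}

\begin{corollary}[Constrained programs] \label{cor:constrained}
For every $\eps \in (0,1)$ there are $C, c > 0$ such that the following holds for (\ref{P1}) and (\ref{P2}) with $f = \|\cdot\|_1$, whenever $1 \le k \le m$ and $n \ge Cm$:
\begin{align*}
(1+\eps)\, k \log(n/k) \le \cH(\cK) \quad &\Longrightarrow \quad \text{uniform recovery holds},\\
(1-\eps)\, k \log(n/m) \ge \cH(\cK) \quad &\Longrightarrow \quad \text{uniform recovery fails},
\end{align*}
each with probability at least $1 - e^{-ck\log(n/m)}$.
\end{corollary}

\begin{proof}
Here $\cN(k,L) = e^{kL}\,\P\{\dist(\vg,\cK) < \sqrt{2kL}\}$. This is less than $1$ if $kL < \cH(\cK)$ and at least $1$ if $kL > \cH(\cK)$. Apply Theorem \ref{th:main} with $\eps/3$.
\end{proof}

\begin{remark}[Comparison with the additive law] \label{rem:additive}
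Let $\Delta$ be a median of $\dist(\vg, \cK)$. Its square plays the role of $m - \omega^2(\cK \cap S^{m-1})$. By (\ref{defH}) and Gaussian concentration (Lemma \ref{lem:conc}),
\begin{equation} \label{sandwich}
\Delta^2/8 \le \cH(\cK) \le \max\{ \Delta^2/2,\ \log 2 \}.
\end{equation}
Since $\omega^2(\Ds \cap S^{n-1}) \approx 2k\log(n/k)$, the law (\ref{additive}) corresponds to the value $\Delta^2/2$. The true value is not a function of $\Delta$. For $1 \ll d \ll m$, a subspace of codimension $d$ and the cone $\{\vb : b_1 \ge \sqrt{d/m}\,\|\vb\|\}$ both have $\Delta^2 \sim d$. The distance has a $\chi_d$ lower tail in the first case and a unit-variance Gaussian lower tail in the second, which gives $\cH \sim d/(2e)$ and $\cH \sim d/8$ respectively. For $\cK = \{0\}$ we get $\cH \sim m/(2e)$, in agreement with the constant $2e$ of Donoho and Tanner \cite{DT2009}.
\end{remark}

The next theorem needs no convexity, no sparsity, and no relation between $m$ and $n$.

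\begin{theorem}[Tube inequality] \label{th:tube}
For every $\eps \in (0,1)$ there is a constant $C_{\eps}$ such that, for all $m, n$ and all nonempty sets $T \subset S^{n-1}$ and $K \subset \R^m$,
$$
\P\big\{ \dist(\mPsi T, K) = 0 \big\} \le C_{\eps}\, \gamma_m\big( K_{(1+\eps)\omega(T)} \big)^{1-\eps}.
$$
\end{theorem}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{remark}[Comparison with Gordon's theorem]
Gordon's inequality \cite{Gordon1985, Gordon1988} and concentration, as used in \cite{FM2014, ZLL2017}, bound the same probability by $\exp\big(-\frac12(\E\dist(\vg,K) - \omega(T))_+^2\big)$. The measure of $K_{\omega(T)}$ never exceeds this bound and can be exponentially smaller. The difference matters after a union bound. For any signal model with $N$ tangent cones of spherical width at most $w$, Theorem \ref{th:tube} bounds the probability that a constrained program fails on some input by $C_\eps N \gamma_m(\cK_{(1+\eps)w})^{1-\eps}$.

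For every open $K$, the theorem is the best possible bound in terms of $\omega(T)$, apart from $\eps$ and $C_\eps$. Indeed, let $T$ be a cap of angular radius $w/\sqrt{n}$ and let $n \to \infty$. Then $\omega(T) \to w$, and $\mPsi T$ converges in distribution to the ball of radius $w$ around $\vg$.
\end{remark}

\begin{remark}[Sources of the methods]
Gaussian tubes also appear in Taylor's kinematic formula \cite{Taylor2006}, which computes expected Euler characteristics for regular sets. Our Lemma \ref{lem:exp} is a version of Gordon's interpolation, taken in the exponential form that Stojnic \cite{Stojnic2013} used for strong thresholds. It controls only Laplace transforms. These do not directly give tube measures, because $\log\gamma_m(K_r)$ need not be concave in $r$. The main new step overcomes this with the convexity of entropy along generalized geodesics \cite{AGS2008}. Bounds that combine entropy and transport distance were used for Gaussian projections by Montanari and Zhou \cite{MZ2022}. On the failure side, we replace polarity by a second moment argument. Its truncation over all subsets of indices resembles the constraints in \cite{BK2006}.
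\end{remark}

\section{The Threshold for Adversarial Outliers}

We now evaluate the threshold for a sparse signal and a sparse corruption, which is the case simulated in \cite{ZLL2017}. Let $Z$ be a standard normal variable, and let $\psi_t(y) = \frac12 y^2 - \frac12(|y| - t)_+^2$ be the Huber function. For $\theta, \beta > 0$ and $t \ge 0$, put
$$
Z_0 = \E\big[ e^{-\beta\psi_t(Z)};\ |Z| < \theta \big], \qquad
Z_1 = \E\big[ e^{\beta(t|Z| + t^2/2)};\ |Z| \ge \theta \big],
$$
and for $\eta \in (0,1)$ define
\begin{equation} \label{defh}
h(\eta) = \inf_{\theta > 0}\ \sup_{\beta > 0,\ t \ge 0}\ \frac{1}{1+\beta} \Big[ (1-\eta)\log\frac{1-\eta}{Z_0} + \eta\log\frac{\eta}{Z_1} \Big].
\end{equation}

\begin{theorem}[Adversarial outliers] \label{th:outliers}
Fix $\eta \in (0,1)$. Let $f$ and $g$ be $\ell_1$ norms, and let $\cV$ consist of all vectors with at most $\eta m$ nonzero entries. Suppose that
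$$
\frac{n}{k} \to \infty, \qquad \frac{m}{k\log(n/k)} \to \alpha \in (0, \infty).
$$
Then the probability of uniform recovery by (\ref{P1}) or (\ref{P2}) tends to $1$ if $\alpha h(\eta) > 1$, and to $0$ if $\alpha h(\eta) < 1$. Moreover, $h(\eta) > 0$ exactly when $\eta < \eta_0 = \P\{|Z| \ge \sqrt{2\log 2}\} \approx 0.239$, and $h(\eta) \asymp (\eta_0 - \eta)^2$ as $\eta \uparrow \eta_0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

Thus, for $\eta < \eta_0$ and $k/n \to 0$, the critical number of measurements is $k\log(n/k)/h(\eta)$. This supplies the constant left unspecified in \cite{KP2019}. It also shows that the constant grows like $(\eta_0 - \eta)^{-2}$ near the breakdown point, whereas the sufficient condition in \cite[Theorem 1.1]{KP2019} has a prefactor of order $(\eta_0 - \eta)^{-4}$.

\section{Conclusion}

For sparse signals with $\ell_1$ regularization and Gaussian measurements, we have located the strong phase transition of corrupted sensing under an arbitrary corruption model, provided that $n/m \to \infty$ and $\log(n/m) \sim \log(n/k)$. When $m$ is proportional to $n$, or when the signal has another structure such as low rank, Theorem \ref{th:tube} still gives a sufficient condition, but we do not prove a matching failure bound. We have not tried to optimize the dependence of the constants on $\eps$.

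\appendices

\section{Proof of Main Results} \label{app:A}

We begin with a deterministic description of failure and a list of tools. We then prove Theorems \ref{th:tube}, \ref{th:main} and \ref{th:outliers}, in this order.

\subsection{Condition for Failure}

For $\va \in \R^n$ let
$$
e_k(\va) = \min_{|I| = k} \big( \|\va_{I^c}\|_1 - \|\va_I\|_1 \big).
$$

\begin{lemma} \label{lem:failure}
Uniform recovery fails if and only if there are $\va \ne 0$ and $(\vb, \tau) \in \hK$ such that $\mPsi\va = \vb$ and $e_k(\va) \le \tau$.
\end{lemma}

\begin{proof}
Every other pair consistent with $\vy$ has the form $(\vx^{\star} + \va, \vv^{\star} - \mPsi\va)$ with $\va \ne 0$. So (\ref{P1}) and (\ref{P2}) fail at $(\vx^\star, \vv^\star)$ exactly when some $\va \ne 0$ satisfies
$$
\|\vx^{\star} + \va\|_1 - \|\vx^{\star}\|_1 \le 0 \quad \text{and} \quad g(\vv^{\star} - \mPsi\va) \le g(\vv^{\star}).
$$
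Likewise, (\ref{P3}) fails exactly when some $\va \ne 0$ satisfies
$$
\|\vx^{\star} + \va\|_1 - \|\vx^{\star}\|_1 \le \lambda g(\vv^{\star}) - \lambda g(\vv^{\star} - \mPsi\va).
$$
By the triangle inequality, the minimum of $\|\vx^{\star} + \va\|_1 - \|\vx^{\star}\|_1$ over $k$-sparse $\vx^{\star}$ is $e_k(\va)$, attained at $\vx^{\star} = -\va_I$ for an optimal $I$. The lemma follows because $e_k$ is even and positively homogeneous.
\end{proof}

\subsection{Other Useful Tools}

Write $D(\nu)$ for the relative entropy of a probability measure $\nu$ with respect to $\gamma_m$, and $W_1, W_2$ for the Wasserstein distances. Let $\cP = \{\nu : D(\nu) < \infty\}$, with the topology of setwise convergence. Its members have densities and finite second moments.

If $F$ is measurable and grows at most linearly, then $D(\nu) - \int F\,d\nu$ differs by a constant from the relative entropy with respect to the probability measure proportional to $e^F\gamma_m$. It is therefore convex, it has compact sublevel sets \cite[Section 6.2]{DZ1998}, and
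\begin{equation} \label{gibbs}
\min_{\nu \in \cP} \Big[ D(\nu) - \int F\,d\nu \Big] = -\log\int e^F d\gamma_m .
\end{equation}

\begin{lemma}[Gaussian concentration, \cite{BLM2013}] \label{lem:conc}
Let $F$ be a $1$-Lipschitz function of a standard Gaussian vector. Then $\E e^{\zeta(F - \E F)} \le e^{\zeta^2/2}$ for all $\zeta \in \R$. If $M$ is the mean or a median of $F$ and $t \ge 0$, then $\P\{F \ge M + t\}$ and $\P\{F \le M - t\}$ are both at most $e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[Minimax theorem, Chapter 6, \cite{AE1984}] \label{lem:minimax}
Let $X$ be a convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. Suppose that $\phi : X \times Y \to \R$ is concave in $y$, and that each $\phi(\cdot, y)$ is convex with compact sublevel sets. Then $\min_x \sup_y \phi = \sup_y \min_x \phi$.
\end{lemma}

\begin{lemma}[Generalized geodesics, Sections 6.2 and 9.4, \cite{AGS2008}] \label{lem:geodesic}
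Let $\mu, \nu_0, \nu_1 \in \cP$. The $W_2$-optimal coupling of $\mu$ and $\nu_i$ is induced by a map $U_i$. If $\vb \sim \mu$ and $\alpha \in [0,1]$, then the law $\nu$ of $\alpha U_0(\vb) + (1-\alpha)U_1(\vb)$ satisfies
$$
D(\nu) \le \alpha D(\nu_0) + (1-\alpha) D(\nu_1).
$$
\end{lemma}

The next three lemmas are proved in Appendix \ref{app:B}.

\begin{lemma}[Exponential comparison] \label{lem:exp}
If $T \subset S^{n-1}$ is finite and $F : \R^m \to \R$ is $\zeta$-Lipschitz, then
$$
\E \max_{\va \in T} e^{F(\mPsi\va)} \le e^{\zeta\omega(T)}\, \E e^{F(\vg)} .
$$
\end{lemma}

\begin{lemma}[Sparse sums] \label{lem:sums}
Let $\vg_{ij}$, for $i \le k$ and $j \le N$, be independent standard Gaussian vectors in $\R^m$. Let $\delta \in (0,1)$, and let $A$ be a Borel set with $N^k\gamma_m(A) \ge 4^{k/\delta}$. Then
$$
\P\Big\{ k^{-1/2}\sum_{i=1}^k \vg_{i j_i} \in A \text{ for some } j_1, \dots, j_k \Big\} \ge 8^{-k} N^{-\delta k}.
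$$
\end{lemma}

\begin{lemma}[Inradius of a Gaussian polytope, cf.\ \cite{Gluskin1989}] \label{lem:inradius}
For every $\eps \in (0,1)$ there is $C$ such that, if $n \ge Cm$, the convex hull of $\lfloor n/2 \rfloor$ independent standard Gaussian vectors in $\R^m$ contains the centered ball of radius $\sqrt{2(1-\eps)\log(n/m)}$ with probability at least $1 - e^{-m\log(n/m)}$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:tube}}

Put $w = \omega(T)$. If $w = 0$, then $T$ is a single point and the claim is clear. So assume $w > 0$.

It suffices to prove the stated bound for
$$
p = \P\{ \mPsi T' \cap K \ne \emptyset \},
$$
where $T' \subset T$ is finite and $K$ is closed. To get the general case, apply this to $K_s$, let $T'$ increase to a dense subset of $T$, and then let $s \downarrow 0$. We may assume $p > 0$. Our aim is to construct a measure that is nearly supported on $K_{(1+\eps)w}$ and has relative entropy not much larger than $\log(1/p)$.

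\textbf{Step 1: an averaged bound.} Order the points of $T'$. Let $\mu$ be the law of the first point of $\mPsi T'$ that lies in $K$, conditioned on the existence of such a point. Then $\mu(K) = 1$ and $\mu \le (|T'|/p)\gamma_m$.

For $\beta > 0$ and a probability measure $\mu' \le \mu/q$, where $0 < q \le 1$, define
$$
\cJ_\beta(\mu') = \min_{\nu \in \cP} \Big[ D(\nu) + \frac{\beta}{w} W_1(\mu', \nu) \Big].
$$
Kantorovich--Rubinstein duality, Lemma \ref{lem:minimax} and (\ref{gibbs}) give the known dual formula (cf.\ \cite{DM2022})
$$
\cJ_\beta(\mu') = \sup_F \Big[ \int F\,d\mu' - \log\int e^F d\gamma_m \Big],
$$
where $F$ ranges over the $(\beta/w)$-Lipschitz functions. In particular, $\cJ_\beta$ is convex, also under countable mixtures. For each such $F$, Jensen's inequality gives
$$
\exp\Big( \int F\,d\mu' \Big) \le \frac1q \int e^F d\mu \le \frac{1}{pq}\, \E\max_{\va \in T'} e^{F(\mPsi\va)} .
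$$
By Lemma \ref{lem:exp} and $\omega(T') \le w$, it follows that
\begin{equation} \label{Jbound}
\cJ_\beta(\mu') \le \log\frac{1}{pq} + \beta .
\end{equation}

\textbf{Step 2: making the transport distances nearly constant.} Set
$$
\delta = \eps/3, \qquad J = \lceil \delta^{-2} \rceil, \qquad \kappa = \delta^5/6, \qquad \theta = \kappa/(2J^2).
$$
Let $M = \log(1/p) + C_1$, where $C_1 > 0$ is chosen below, and let $\beta_j = j\delta M$ for $1 \le j \le J$.

On one probability space, construct $\vb \sim \mu$ and $Y_1, \dots, Y_J$ so that each pair $(\vb, Y_j)$ attains $\cJ_{\beta_j}(\mu)$. That is, $Y_j$ has a minimizing law and the coupling is $W_1$-optimal. Let $R_j$ be $\|Y_j - \vb\|/w$ rounded up to a multiple of $\theta$.

By (\ref{Jbound}) and $D \ge 0$, we have $\E R_j \le 1 + 1/\delta + \theta$. A nonnegative integer random variable with mean $a$ has Shannon entropy at most $1 + \log(1+a)$. Hence the entropy of $(R_1, \dots, R_J)$ is at most a constant $C_2 > 0$ that depends on $\eps$ but not on $C_1$. We take $C_1 = 2(J+1)C_2/\kappa$.

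Consider a value $\vr = (r_1, \dots, r_J)$ of this random vector with probability $q_{\vr} > 0$. Let $\mu_{\vr}$ and $\nu_{j,\vr}$ be the conditional laws of $\vb$ and $Y_j$. Then
\begin{equation} \label{condlaws}
\mu_{\vr} \le \mu/q_{\vr}, \qquad W_1(\mu_{\vr}, \nu_{j,\vr}) \le W_2(\mu_{\vr}, \nu_{j,\vr}) \le w r_j .
\end{equation}
So the optimality gaps
$$
\chi_{j,\vr} = D(\nu_{j,\vr}) + \beta_j r_j - \cJ_{\beta_j}(\mu_{\vr})
$$
are nonnegative. We bound their average term by term:
\begin{itemize}
\item $\sum_{\vr} q_{\vr} D(\nu_{j,\vr}) \le D(\mathrm{Law}(Y_j)) + C_2$, because $\nu_{j,\vr} \le \mathrm{Law}(Y_j)/q_{\vr}$;
\item $\sum_{\vr} q_{\vr} r_j \le \E\|Y_j - \vb\|/w + \theta$;
\item $\sum_{\vr} q_{\vr} \cJ_{\beta_j}(\mu_{\vr}) \ge \cJ_{\beta_j}(\mu)$, by convexity.
\end{itemize}
Thus $\sum_{\vr} q_{\vr}\chi_{j,\vr} \le C_2 + \beta_j\theta$. Consequently some $\vr$ satisfies
\begin{equation} \label{goodlabel}
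\log\frac{1}{q_{\vr}} + \sum_{j=1}^J \chi_{j,\vr} \le (J+1)C_2 + J^2\theta M \le \kappa M .
\end{equation}
Fix this $\vr$, and write $\bar\mu = \mu_{\vr}$ and $\nu_j = \nu_{j,\vr}$. All these measures lie in $\cP$. From (\ref{Jbound}) and (\ref{goodlabel}),
\begin{equation} \label{lines}
D(\nu_j) \le (1+\kappa)M + \beta_j(1 - r_j), \qquad \text{and hence} \qquad r_j \le 1 + \frac{2}{j\delta} \le \frac{3}{\delta}.
\end{equation}

Now let $\vb \sim \bar\mu$, let $U_j$ be the $W_2$-optimal map from $\bar\mu$ to $\nu_j$, and put $\rho_j = \|U_j(\vb) - \vb\|/w$. By (\ref{condlaws}), $\E\rho_j^2 \le r_j^2$. On the other hand, $\cJ_{\beta_j}(\bar\mu) \le D(\nu_j) + \beta_j\E\rho_j$, so
$$
\E\rho_j \ge r_j - \chi_{j,\vr}/\beta_j \ge r_j - \kappa/\delta .
$$
These two bounds give
\begin{equation} \label{variance}
\E(\rho_j - r_j)^2 \le 2r_j(r_j - \E\rho_j) \le 6\kappa/\delta^2 = \delta^3 .
\end{equation}

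\textbf{Step 3: interpolation.} We claim that there are indices $i, j$ and $\alpha \in [0,1]$ such that
\begin{equation} \label{mix}
\alpha r_i + (1-\alpha) r_j \le 1 + 2\delta, \qquad
\alpha D(\nu_i) + (1-\alpha) D(\nu_j) \le (1 + 2\delta) M .
\end{equation}
If $r_1 \le 1$, take $i = j = 1$ and use (\ref{lines}). If all $r_j$ exceed $1$, take $i = j = J$ and use (\ref{lines}) again.

In the remaining case, $r_i > 1 \ge r_{i+1}$ for some $i$. Take $j = i+1$, and choose $\alpha$ so that $\alpha r_i + (1-\alpha) r_j = 1$. Then
$$
\alpha\beta_i(1 - r_i) + (1-\alpha)\beta_j(1 - r_j) = (1-\alpha)(1 - r_j)(\beta_j - \beta_i) \le \delta M,
$$
and (\ref{lines}) gives (\ref{mix}).

Let $\nu$ be the law of $Y = \alpha U_i(\vb) + (1-\alpha)U_j(\vb)$. By Lemma \ref{lem:geodesic}, $D(\nu) \le (1+2\delta)M$. Also $\|Y - \vb\|/w \le \alpha\rho_i + (1-\alpha)\rho_j$. By (\ref{variance}), (\ref{mix}) and Chebyshev's inequality, the right side exceeds $1 + 3\delta = 1+\eps$ with probability at most $\delta$.

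Since $\vb \in K$, the set $B = K_{(1+\eps)w}$ has $\nu(B) \ge 1 - \delta$. The data processing inequality for the partition $\{B, B^c\}$ now yields
$$
(1-\delta)\log\frac{1}{\gamma_m(B)} \le D(\nu) + \log 2 \le (1+2\delta)\Big( \log\frac1p + C_1 \Big) + \log 2 .
$$
As $(1-\delta)/(1+2\delta) \ge 1 - \eps$, we conclude that $p \le 2e^{C_1}\gamma_m(B)^{1-\eps}$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Below, ``large'' means larger than a constant that depends only on $\eps$.

\textbf{Part (a).} Put $L = \log(n/k)$, $t = \sqrt{2L}$ and $\delta = \eps/6$. Then $(1+\delta)^2 < \sqrt{1+\eps}$. By assumption, the set $A^+ = A((1+\eps)k, (1+\eps)L)$ has $\gamma_m(A^+) \le e^{-(1+\eps)^2kL}$.

Let $s_j = \delta\sqrt{k}\,(1+\delta)^j$ for $0 \le j \le J$, where $J$ is the first index with $s_J \ge 2\sqrt{n}$. Thus $J = O_\eps(L)$. For $|I| = k$ and $\vsig \in \{\pm1\}^I$, define
\begin{align*}
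T_{I,\vsig,j} &= \big\{ \va \in S^{n-1} : \sqrt{k} + \|\va_{I^c}\|_1 - \langle \vsig, \va_I \rangle \le s_j \big\},\\
K^j &= \big\{ \vb : (\vb, \tau) \in \hK \text{ for some } \tau \ge -\sqrt{k} \text{ with } s_j \le (1+\delta)(\sqrt{k} + \tau) + \delta\sqrt{k} \big\}.
\end{align*}

Suppose that uniform recovery fails. Take $\va, \vb, \tau$ from Lemma \ref{lem:failure}, scaled so that $\|\va\| = 1$. Then $0 \le \sqrt{k} + e_k(\va) \le 2\sqrt{n}$. Let $j$ be the least index with $\sqrt{k} + e_k(\va) \le s_j$. Then $\va \in T_{I,\vsig,j}$ for some $I$ and $\vsig$. The minimality of $j$ and the inequality $\tau \ge e_k(\va)$ give $\vb \in K^j$. So failure implies that some $\mPsi T_{I,\vsig,j}$ meets $K^j$.

We estimate the widths as in \cite{CRPW2012}. For $\va \in T_{I,\vsig,j}$,
\begin{align*}
\langle \vh, \va \rangle
&\le \langle \vh, \va \rangle + t\big( s_j - \sqrt{k} - \|\va_{I^c}\|_1 + \langle \vsig, \va_I \rangle \big)\\
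&\le t(s_j - \sqrt{k}) + \Big( \|\vh_I + t\vsig\|^2 + \sum_{i \notin I} (|h_i| - t)_+^2 \Big)^{1/2}.
\end{align*}
Since $\E(|h_i| - t)_+^2 \le e^{-t^2/2} = k/n$, we obtain, for $L \ge \delta^{-2}$,
$$
\omega(T_{I,\vsig,j}) \le t(s_j - \sqrt{k}) + \sqrt{kt^2 + 2k} \le t(s_j + \delta\sqrt{k}).
$$
Hence, for every pair $(\vb, \tau)$ that appears in the definition of $K^j$,
$$
(1+\delta)\,\omega(T_{I,\vsig,j}) \le (1+\delta)^2\, t\big( (1+2\delta)\sqrt{k} + \tau \big) < \sqrt{2(1+\eps)L}\,\big( \sqrt{(1+\eps)k} + \tau \big).
$$
The gap in the last inequality is at least $t\sqrt{k}(\sqrt{1+\eps} - 1 - 2\delta) > 0$, uniformly in $(\vb,\tau)$. So the tube of radius $(1+\delta)\omega(T_{I,\vsig,j})$ around $K^j$ is contained in $A^+$.

There are at most $(2en/k)^k$ pairs $(I, \vsig)$. By Theorem \ref{th:tube} and a union bound over the nonempty $K^j$, failure has probability at most
$$
(J+1)(2e)^k e^{kL} \cdot C_\delta\, e^{-(1-\delta)(1+\eps)^2kL} \le C_\delta (J+1)(2e)^k e^{-\eps kL}.
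$$
This is at most $e^{-\eps kL/2}$ when $L$ is large.

\textbf{Part (b).} Now put $L = \log(n/m)$ and $H = kL$. By assumption, the set $A^- = A((1-\eps)k, (1-\eps)L)$ has $\gamma_m(A^-) \ge e^{-(1-\eps)H}$. Define $\delta \in (0, 1/2)$ by
$$
4\sqrt{\delta} = \sqrt{2(1-\eps)}\,\big(1 - \sqrt{1-\eps}\big).
$$

Let $N = \lfloor n/(2m) \rfloor$. Split the first $kN \le n/2$ coordinates into $k$ blocks of size $N$. Let $T_0$ be the set of unit vectors that have one entry $k^{-1/2}$ in each block and zeros elsewhere. For large $L$,
$$
N^k\gamma_m(A^-) \ge 4^{-k}e^{\eps H} \ge 4^{k/\delta}.
$$
By Lemma \ref{lem:sums}, the function $d(\mPsi) = \dist(\mPsi T_0, A^-)$ therefore vanishes with probability at least $8^{-k}e^{-\delta H} \ge e^{-2\delta H}$.

The function $d$ is $1$-Lipschitz in the Frobenius norm. The lower tail in Lemma \ref{lem:conc} forces $\E d \le 2\sqrt{\delta H}$. The upper tail then gives
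$$
\P\big\{ d < 4\sqrt{\delta H} \big\} \ge 1 - e^{-2\delta H}.
$$
On this event there are $\va_0 \in T_0$ and $(\vb, \tau) \in \hK$ such that
$$
\|\vb - \mPsi\va_0\| < \sqrt{2(1-\eps)L}\,\big( \sqrt{(1-\eps)k} + \tau \big) + 4\sqrt{\delta H} = \sqrt{2(1-\eps)L}\,(\sqrt{k} + \tau).
$$

Apply Lemma \ref{lem:inradius} to the last $\lfloor n/2 \rfloor$ columns of $\mPsi$. Outside a further event of probability at most $e^{-mL} \le e^{-H}$, there is a vector $\va_1$, supported on those coordinates, with
$$
\mPsi\va_1 = \vb - \mPsi\va_0, \qquad \|\va_1\|_1 \le \sqrt{k} + \tau .
$$
The supports of $\va_0$ and $\va_1$ are disjoint, so $\va = \va_0 + \va_1$ is nonzero. It satisfies $\mPsi\va = \vb$ and $e_k(\va) \le \|\va_1\|_1 - \sqrt{k} \le \tau$. By Lemma \ref{lem:failure}, uniform recovery fails. The exceptional probability is at most $e^{-2\delta H} + e^{-H} \le e^{-\delta H}$ for large $L$. \qed

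\subsection{Proof of Theorem \ref{th:outliers}}

The hypotheses imply that $m/k \to \infty$, $n/m \to \infty$ and $\log(n/m) \sim \log(n/k)$. By Corollary \ref{cor:constrained}, the statement about recovery follows once we show that $\cH(\cK)/m \to h(\eta)$. In this subsection, $D$ and $\cP$ refer to dimension one.

\textbf{Step 1: the distance to the cone.} Let $s = \lfloor \eta m \rfloor$, which is positive for large $m$. As in Lemma \ref{lem:failure}, $\cK$ is the union of the convex cones
$$
\cK^{I,\vsig} = \{\vb : \|\vb_{I^c}\|_1 \le \langle \vsig, \vb_I \rangle\}, \qquad |I| = s, \quad \vsig \in \{\pm1\}^I .
$$
Lagrange duality gives
$$
\tfrac12\dist^2(\vy, \cK^{I,\vsig}) = \sup_{t \ge 0} \Big[ \sum_{i \notin I} \psi_t(y_i) - \sum_{i \in I} \big( t\sigma_i y_i + t^2/2 \big) \Big].
$$
For every $t$, the bracket is minimized by the same choice: $I$ holds the $s$ largest values of $|y_i|$, and $\vsig$ holds their signs.

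For a law $\nu$ on $\R$ with finite mean, let $Q_\nu$ be the quantile function of $|y|$, and set
$$
G_\eta(\nu) = \sup_{t \ge 0} \Big[ \int_0^{1-\eta} \psi_t(Q_\nu(u))\,du - \int_{1-\eta}^1 \big( tQ_\nu(u) + t^2/2 \big)\,du \Big].
$$
Then $\dist^2(\vy, \cK)/(2m) = G_{s/m}(\hat\nu)$, where $\hat\nu$ is the empirical law of the coordinates of $\vy$.

The bracket defining $G_\eta$ is jointly continuous in $(t, \eta, \nu)$ for the $W_1$ metric. It vanishes at $t = 0$ and is at most $t\int|y|\,d\nu - \eta t^2/2$. The supremum can thus be restricted to a locally bounded range of $t$, so $G_\eta(\nu)$ is jointly continuous in $(\eta, \nu)$.

\textbf{Step 2: large deviations.} Sanov's theorem holds in the $W_1$ metric for laws under which $|y|$ has all exponential moments \cite{WWW2010}. So the empirical law of the coordinates of $\vg$ satisfies a large deviation principle in $W_1$, with speed $m$ and good rate function $D$. Put
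$$
h^* = \inf_{\nu \in \cP} \max\{ D(\nu), G_\eta(\nu) \}.
$$

If $u > h^*$, choose $\nu$ with $D(\nu) < u$ and $G_\eta(\nu) < u$. For large $m$, we have $G_{s/m} < u$ on a fixed neighborhood of $\nu$. The large deviation lower bound gives $\P\{\dist^2(\vg, \cK) < 2um\} \ge e^{-um}$ eventually.

If $0 < u < u' < h^*$, then $G_\eta > u'$ on the compact set $\{D \le u'\}$. For large $m$, we have $G_{s/m} > u$ on a fixed open neighborhood of this set. The large deviation upper bound gives $\P\{\dist^2(\vg, \cK) < 2um\} < e^{-um}$ eventually.

Together these show that $\cH(\cK)/m \to h^*$.

\textbf{Step 3: reduction to scalars.} Every $\nu \in \cP$ belongs, for some $\theta > 0$, to the closed convex set $\cP_\theta = \{\nu \in \cP : \nu\{|y| \ge \theta\} = \eta\}$. Let $\varphi_t(y)$ equal $\psi_t(y)$ for $|y| < \theta$, and $-t|y| - t^2/2$ for $|y| \ge \theta$. On $\cP_\theta$,
$$
\max\{ D(\nu), G_\eta(\nu) \} = \sup_{0 < p < 1,\ q \ge 0} \Big[ (1-p)D(\nu) + p\int \varphi_{q/p}\,d\nu \Big].
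$$
Since $\varphi_t(y)$ is concave in $t$, the bracket is concave in $(p, q)$. By the discussion before (\ref{gibbs}), it is convex in $\nu$ with compact sublevel sets. Lemma \ref{lem:minimax} lets us exchange the minimum over $\cP_\theta$ with the supremum.

Write $p = \beta/(1+\beta)$ and $t = q/p$. Applying the Gibbs principle separately on $\{|y| < \theta\}$ and on its complement gives
$$
\min_{\nu \in \cP_\theta} \Big[ D(\nu) + \beta\int\varphi_t\,d\nu \Big] = (1-\eta)\log\frac{1-\eta}{Z_0} + \eta\log\frac{\eta}{Z_1}.
$$
Hence $h^* = h(\eta)$.

\textbf{Step 4: the breakdown point.} By the law of large numbers, $\dist^2(\vg,\cK)/(2m) \to G_\eta(\gamma_1)$ in probability. So (\ref{sandwich}) gives
$$
G_\eta(\gamma_1)/4 \le h(\eta) \le G_\eta(\gamma_1).
$$
Choose $\theta$ with $\P\{|Z| \ge \theta\} = \eta$. The function $\phi(t) = \E\varphi_t(Z)$ satisfies
$$
\phi(0) = 0, \qquad \phi'(0) = \sqrt{2/\pi}\,\big(1 - 2e^{-\theta^2/2}\big), \qquad -1 \le \phi'' \le -\eta .
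$$
Thus $G_\eta(\gamma_1) = \sup_{t \ge 0}\phi(t)$ lies between $(\phi'(0))_+^2/2$ and $(\phi'(0))_+^2/(2\eta)$. As a function of $\eta$, the derivative $\phi'(0)$ is decreasing and has a simple zero at $\eta_0$. This proves the remaining assertions. \qed

\section{Proofs of Lemmas \ref{lem:exp}, \ref{lem:sums} and \ref{lem:inradius}} \label{app:B}

\subsection{Proof of Lemma \ref{lem:exp}}

After mollification, we may assume that $F$ is smooth with bounded second derivatives. Let $z$ be standard normal, with $\mPsi, \vg, \vh, z$ independent. For $t \in [0,1]$ and $\va \in T$, put
$$
X_{\va} = \sqrt{t}\,\mPsi\va + \sqrt{1-t}\,\vg, \qquad
\xi_{\va} = \sqrt{t}\,z + \sqrt{1-t}\,\langle \vh, \va \rangle .
$$
These two families are independent, and
$$
\frac{d}{dt}\,\E X_{\va}X_{\va'}^T = -(1 - \langle \va, \va' \rangle)\,\bm{I}, \qquad
\frac{d}{dt}\,\E\,\xi_{\va}\xi_{\va'} = 1 - \langle \va, \va' \rangle .
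$$
Both derivatives vanish when $\va = \va'$.

For $p \ge 1$, let $\Phi(u) = (\sum_{\va} e^{pu_{\va}})^{1/p}$. Its mixed derivatives satisfy $\partial_{\va}\partial_{\va'}\Phi \le 0$ for $\va \ne \va'$. Evaluate $\Phi$ at $u_{\va} = F(X_{\va}) + \zeta\xi_{\va}$. All the functions involved grow at most exponentially, so Gaussian integration by parts gives
$$
\frac{d}{dt}\,\E\Phi = \frac12\sum_{\va \ne \va'} (1 - \langle \va, \va' \rangle)\, \E\Big[ \partial_{\va}\partial_{\va'}\Phi \cdot \big( \zeta^2 - \langle \nabla F(X_{\va}), \nabla F(X_{\va'}) \rangle \big) \Big] \le 0 .
$$
Compare $t = 1$ with $t = 0$, and let $p \to \infty$. This yields
$$
e^{\zeta^2/2}\,\E\max_{\va \in T} e^{F(\mPsi\va)} \le \E e^{F(\vg)} \cdot \E\exp\Big( \zeta\max_{\va \in T}\langle \vh, \va \rangle \Big).
$$
By Lemma \ref{lem:conc}, the last factor is at most $e^{\zeta\omega(T) + \zeta^2/2}$. \qed

\subsection{Proof of Lemma \ref{lem:sums}}

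Let $\vz_1, \dots, \vz_k$ be independent standard Gaussian vectors. Put $\vy = k^{-1/2}\sum_i \vz_i$ and $a = \gamma_m(A)$. For $I \subset \{1, \dots, k\}$, define
$$
f_I = a^{-1}\,\P\{ \vy \in A \mid \vz_i,\ i \in I \}, \qquad B_I = \{ f_I > N^{|I| + \delta k} \}.
$$
The event $B_\emptyset$ is empty, and $\P(B_I) \le N^{-|I| - \delta k}$ by Markov's inequality.

For $I \ne \emptyset$, the event $B_I$ depends only on $|I|^{-1/2}\sum_{i \in I}\vz_i$. This vector has correlation $\sqrt{t}$ with $\vy$, where $t = |I|/k$. Nelson's hypercontractive inequality \cite{Nelson1973} states that conditional expectation between standard Gaussian vectors of correlation $\sqrt{t}$ is a contraction from $L^p$ to $L^q$ when $p = 1 + t(q-1)$ and $q > 1$. Take $q = 1/\delta$, so that $p \le (t + \delta)/\delta$. Then
$$
\big\| \P(B_I \mid \vy) \big\|_{1/\delta} \le \P(B_I)^{1/p} \le N^{-\delta k}.
$$
H\"older's inequality gives
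$$
\P\big( \{\vy \in A\} \cap B_I \big) \le a^{1-\delta}N^{-\delta k} = a\,(N^k a)^{-\delta} \le 4^{-k}a .
$$
Call a tuple $(\vz_1, \dots, \vz_k)$ \emph{good} if $\vy \in A$ and no $B_I$ occurs. A tuple is good with probability at least $a/2$.

Let $X$ count the index vectors $(j_1, \dots, j_k)$ for which $(\vg_{1j_1}, \dots, \vg_{kj_k})$ is good. Then $\E X \ge N^k a/2$.

At most $N^{2k - |I|}$ ordered pairs of index vectors agree exactly on $I$. For such a pair, condition on the first tuple. If it is good, then the normalized sum of the second tuple lies in $A$ with conditional probability $af_I \le aN^{|I| + \delta k}$. So both tuples are good with probability at most $a^2N^{|I| + \delta k}$. Summing over $I$ gives $\E X^2 \le 2^kN^{2k + \delta k}a^2$. Therefore
$$
\P\{X > 0\} \ge \frac{(\E X)^2}{\E X^2} \ge 2^{-k-2}N^{-\delta k} \ge 8^{-k}N^{-\delta k},
$$
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:inradius}}

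Put $n' = \lfloor n/2 \rfloor$ and $t = \sqrt{2(1-\eps)\log(n/m)}$. If the convex hull does not contain the ball of radius $t$, then some half-space $\{\vy : \langle \vu, \vy \rangle \ge t\}$ with $\|\vu\| = 1$ contains none of the $n'$ points. All these half-spaces have the same Gaussian measure $q$, and $q \ge (m/n)^{1 - \eps/2}$ when $n/m$ is large.

We use the $\epsilon$-net theorem \cite{BEHW1989}. For a class of VC dimension at most $d$ and for $n' \ge \max\{d, 8/q\}$, it bounds by $2(2en'/d)^d\,2^{-qn'/2}$ the probability that $n'$ independent points miss some member of measure at least $q$. Half-spaces have VC dimension $m+1$, and $n' \ge n/3$. The probability in question is thus at most
$$
2\,(en/m)^{2m}\; 2^{-m(n/m)^{\eps/2}/6}.
$$
This is at most $e^{-m\log(n/m)}$ when $n/m$ is large. \qed

\end{document}
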